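# Minimax-Optimal Policy Optimization for Adversarial MDPs with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular Markov decision processes (MDPs) with adversarial losses that are observed only along the visited trajectory, and only after arbitrary delays. Under unknown transitions, the known regret bounds for this problem exceed the lower bound by a factor of $\sqrt S$, and those of policy optimization lose further factors of the horizon. We give a policy optimization algorithm with high-probability regret $\widetilde O(H\sqrt{SAT}+H\sqrt D)$, plus an additive term that is polynomial in $H,S,A$, polylogarithmic in $T$, and independent of the delays. Here $H$ is the horizon, $S$ and $A$ are the numbers of states and actions, $T$ is the number of episodes, and $D$ is the total delay. Both leading terms match lower bounds. The result rests on a black-box reduction: any learner for undelayed full information can be run under delayed bandit feedback at an extra leading cost of $\widetilde O(\sqrt{HSAT}+H\sqrt D)$, whether or not the transitions are known. Under known transitions, the same reduction lets policy optimization attain the minimax rate $\widetilde O(\sqrt{HSAT}+H\sqrt D)$.

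## 1 Introduction

We consider online learning in an episodic tabular MDP whose losses change arbitrarily between episodes. The learner sees its states as it acts. The losses along its trajectory in episode $t$ are reported only $d_t$ episodes later. Its performance is measured by regret against the best fixed policy.

Two families of algorithms are used for this problem. *Global optimization* solves a convex program over occupancy measures in every episode. *Policy optimization* computes $Q$-functions by dynamic programming and updates each state separately. Without delays, policy optimization long had regret bounds worse by a factor of $H$. Li and Tsuchiya (2026a) addressed this gap with regularized $Q$-functions, and they named delayed feedback as a setting where it remains.

The gap is wider under delays. The lower bound for unknown transitions is $\Omega(H\sqrt{SAT}+H\sqrt D)$, whereas the policy optimization bound of Lancewicki et al. (2023) is $\widetilde O(H^2S\sqrt{AT}+H^3\sqrt D)$. Regularized $Q$-functions alone do not reach the lower bound through the usual argument. Their full-information regret is $\widetilde O(H^{3/2}\sqrt T)$, which turns into a delay term of $H^{3/2}\sqrt D$.

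Global optimization has not reached the lower bound either. It obtains the term $H\sqrt D$ by keeping an estimated occupancy measure stable, and it pays $HS\sqrt{AT}$ for the error of that estimate. The rate $\widetilde O(H\sqrt{SAT})$ was obtained only recently, for undelayed feedback (Li and Tsuchiya, 2026b; Zhang, 2026). We therefore ask:

> *What is the minimax regret under delayed bandit feedback, and can local policy updates attain it?*

### 1.1 Contributions of this paper

We show that policy optimization attains the lower bounds, up to logarithmic factors, under known transitions (Theorem 5.2) and, up to an additive lower-order term, under unknown transitions (Theorem 5.3). To our knowledge, the second rate was not previously known for any algorithm. Table 1 gives a comparison.

**Table 1.** Regret under bandit feedback, without logarithmic factors and lower-order terms. $S$ counts the states of all layers, and PO stands for policy optimization.

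| Reference | Known transitions | Unknown transitions | Delays | PO |
|---|---|---|---|---|
| Li and Tsuchiya (2026a) | $\sqrt{HS(H+A)T}$ | $HS\sqrt{AT}$ | | ✓ |
| Li and Tsuchiya (2026b) | | $H\sqrt{SAT}$ | | |
| Jin et al. (2022) | $\sqrt{HSAT}+H(SA)^{1/4}\sqrt D$ | $HS\sqrt{AT}+H(SA)^{1/4}\sqrt D$ | ✓ | |
| Zierahn et al. (2025) | $\sqrt{HSAT}+H\sqrt D$ | $HS\sqrt{AT}+H\sqrt D$ | ✓ | |
| Lancewicki et al. (2023) | $\sqrt{H^3SAT}+H^3\sqrt{T+D}$ | $H^2S\sqrt{AT}+H^3\sqrt D$ | ✓ | ✓ |
| **This work** | $\sqrt{HSAT}+H\sqrt D$ | $H\sqrt{SAT}+H\sqrt D$ | ✓ | ✓ |
| Lower bound | $\sqrt{HSAT}+H\sqrt D$ | $H\sqrt{SAT}+H\sqrt D$ | ✓ | |

Both results follow from one reduction (Theorem 5.1). It takes a full-information learner, executes that learner's policies unchanged, and gives it bounded surrogate losses without delay. The learner needs no stability property. Thus the costs of learning the transitions, of bandit feedback and of delay simply add, up to logarithms.

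The surrogate contains *tolls*, which charge the learner for straying from a slowly moving reference. Under unknown transitions the tolls must be computed from an estimated occupancy measure. Our main technical step makes the estimation error enter the regret through its square (Lemma 5.5), which avoids the term $HS\sqrt{AT}$.

Under unknown transitions, the algorithm performs a constant number of dynamic programming passes per episode. Under known transitions it performs $O(1+H^2/(SA))$ passes.

## 2 Related work

**Adversarial MDPs.** Without delays, the minimax regret under known transitions is $\widetilde\Theta(\sqrt{HSAT})$ (Zimin and Neu, 2013). For unknown transitions, Jin et al. (2020) obtained $\widetilde O(HS\sqrt{AT})$, and the lower bound is $\Omega(H\sqrt{SAT})$ (Jin et al., 2018; Domingues et al., 2021). Kulkarni et al. (2026) obtained the optimal dependence on $S$, and Li and Tsuchiya (2026b) and Zhang (2026) matched the lower bound. Policy optimization was developed by Luo et al. (2021), and more recently by Li and Tsuchiya (2026a), Schlisselberg et al. (2026) and Levy et al. (2026).

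**Delayed feedback.** Lancewicki et al. (2022) introduced adversarial MDPs with delays, and Jin et al. (2022) gave square-root regret under bandit feedback. Van der Hoeven et al. (2023) obtained the optimal rate for known transitions by global optimization. The journal version (Zierahn et al., 2025) also treats unknown transitions. Some of these works allow the visited states to be delayed as well. We delay only the losses.

**Origins of our tools.** The regularized $Q$-function and its stability bound (Lemma 3.2) come from Li and Tsuchiya (2026a). Correcting a model of bounded relative error with temporal-difference errors, as we do in Section 6.2, is an idea of Li and Tsuchiya (2026b). Our first toll is related to the adversary in apprenticeship learning (Syed and Schapire, 2007) and to the distance penalty of Cutkosky and Orabona (2018). Reusing a loss until the next visit is a relative of the waiting-time estimators of Neu and Valko (2014) and Neu and Bartók (2016). The split into known and unknown transitions follows Brafman and Tennenholtz (2002). The running maximum in Section 6.2 plays the role of the increasing learning rates of Lee et al. (2020).

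## 3 Preliminaries

The state space has nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, containing $S$ states in total, followed by a terminal state of value zero. There are $A\ge2$ actions. A fixed kernel $P$ leads from each layer to the next.

In episode $t=1,\dots,T$, where $T\geq 2$, the adversary chooses a loss table $\ell_t\in[0,1]^{\mathcal S\times\mathcal A}$ and a delay $d_t\in\{0,\dots,T\}$. Both may depend on the past. The learner executes a Markov policy $\pi_t$ and sees the visited states. The losses along this trajectory arrive, labelled with $t$, at the end of episode $t+d_t$. The learner knows a bound $D\le T^2$ on $\sum_td_t$.

We write $e=(s,a)$ for a state-action pair and $q_t(e)$ for the probability that $\pi_t$ visits it. With $q^\star$ the occupancy measure of the best policy in hindsight,
$$\operatorname{Reg}_T=\sum_{t=1}^T\langle q_t-q^\star,\ell_t\rangle .$$

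**Additional notation.** Let $N=SA$, $M=S^2A$ and $L=\log(12MT/\delta)$ for $\delta\in(0,1)$. The symbol $\lesssim$ hides universal constants. Operations on tables are coordinatewise, and we omit the argument $e$ when it is fixed. For a kernel $P'$, let $P'V(e)=\sum_{s'}P'(s'\mid e)V(s')$. The table $Q-V$ has entries $Q(s,a)-V(s)$.

The sigma-algebra $\mathcal F_t$ contains the past together with $\pi_t,\ell_t,d_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Each concentration step below fails with probability at most $e^{-L}$. There are at most $12MT$ such steps in total.

### 3.1 Transition estimates

For unknown transitions, set $\alpha=1/(HML)$ and $\varepsilon=\alpha/(60H^2)$. For known transitions, set $\alpha=1/2$ and $\varepsilon=0$. In both cases $\kappa=2H\varepsilon$ satisfies
$$H\kappa\le\alpha/30,\qquad 2ML\kappa\le1,\qquad N\kappa\le1. \tag{1}$$

Suppose that $P$ is unknown. A *triple* is $z=(e,s')$, where $s'$ is a nonterminal state in the layer after $e$. Let $n_t(z)$ count its traversals before episode $t$. The triple is *known* if $n_t(z)\ge n_0:=\lceil36L/\varepsilon^2\rceil$.

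For a known triple, let $\nu$ be the largest number of the form $2^jn_0$ not exceeding $n_t(z)$. Let $K_\nu$ be the number of visits to $e$ that were needed to traverse $z$ a total of $\nu$ times. Define
$$\varepsilon_t(z)=6\sqrt{L/\nu}\le\varepsilon,\qquad \underline P_t(z)=\Big(1-\frac{\varepsilon_t(z)}3\Big)\frac{\nu}{K_\nu},\qquad \overline P_t(z)=(1+\varepsilon_t(z))\underline P_t(z),$$
and $P_t^\circ(z)=P(z)$. All four quantities are zero on unknown triples. A row of $\underline P_t$ that sums to more than one is rescaled, which never happens on the event below.

Let $\underline q_t$, $q_t^\circ$ and $\overline q_t$ be the results of the forward occupancy recursion for $\pi_t$ under these three kernels. Thus $q_t^\circ(e)$ is the probability of a *clean visit* to $e$, meaning a visit preceded only by known triples. We also define
$$U_t=\sum_{z\text{ unknown}}q_t(e)P(z),\qquad \Gamma_t=\sum_z\underline q_t(e)\underline P_t(z)\varepsilon_t(z)^2,\qquad \chi_t=\sum_e\frac{(\overline q_t(e)-\underline q_t(e))^2}{\underline q_t(e)},$$
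with $0/0=0$. When $P$ is known, all three kernels equal $P$, every visit is clean, and $U_t=\Gamma_t=\chi_t=0$.

**Lemma 3.1.** *The kernels change in at most $2ML$ episodes. With probability at least $1-(2MT+2)e^{-L}$, the following hold for all $t$.*

*(a) $\underline P_t\le P_t^\circ\le\overline P_t$, and hence $\underline q_t\le q_t^\circ\le\overline q_t\le2\underline q_t$.*

*(b) $\|q_t-q_t^\circ\|_1\le HU_t$ and $\sum_tU_t\lesssim H^6M^3L^3$.*

*(c) $\chi_t\le4H^2\Gamma_t$ and $\sum_t\Gamma_t\lesssim ML^2$.*

The proof is in Appendix A. We work on this event throughout. Property (a) at time $t$ is $\mathcal F_t$-measurable, so we set all martingale increments to zero from the first time it fails.

### 3.2 Regularized $Q$-functions

Given a policy $\pi$, a table $Q$ and a rate $\xi>0$, the regularized value and the updated policy are
$$V(s)=-\frac1\xi\log\sum_a\pi(a\mid s)e^{-\xi Q(s,a)},\qquad \pi^+(a\mid s)=\pi(a\mid s)e^{-\xi(Q(s,a)-V(s))}. \tag{2}$$

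**Lemma 3.2** (after Li and Tsuchiya, 2026a).

*(a) If (2) is iterated from the uniform policy, then $\sum_t(V_t(s)-Q_t(s,a))\le(\log A)/\xi$ for every $(s,a)$.*

*(b) Let $P'$ be substochastic, and let $Q=c+P'V$ with $0\le c\le B$. Let $q'$ be the occupancy of $\pi$ under $P'$. Then $0\le V(s)\le\sum_a\pi(a\mid s)Q(s,a)$, $Q\le BH$, and $\langle q',Q-V\rangle\le\xi B^2H^2/2$.*

For completeness, Appendix A includes a proof.

## 4 Tolls on the occupancy measure

This section gives the intuition behind the algorithm. The formal analysis is in Section 5.

### 4.1 Slowing down an arbitrary learner

Suppose that $q_t$ is known. Keep a positive reference table $x_t$, set $g_t=\operatorname{sign}(q_t-x_t)$, and update $x_{t+1}=x_t(1+\eta g_t)$. Then $\langle q_t-x_t,g_t\rangle=\|q_t-x_t\|_1$. The sum $\sum_tx_tg_t$ telescopes, and $\sum_tg_t$ is roughly $\eta^{-1}\log(x_{T+1}/x_1)$.

So the toll $g_t$ costs a fixed comparator little, while it costs the learner $\sum_t\|q_t-x_t\|_1$. Adding it to the losses pays for every error that is bounded by this distance. In effect, the learner's occupancy can be replaced by $x_t$, which changes by a factor of $1\pm\eta$ per episode.

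Such slow motion makes a delay of $d$ cost only $\eta dH$. It also makes importance weights unnecessary. If an observed loss is reused until the next visit to the same pair, it is counted about $1/x_t(e)$ times, which is the correct weight.

### 4.2 Paying for the model error

When $P$ is unknown, the toll must be computed from $\underline q_t$. This creates the error $\sum_t\langle q_t-\underline q_t,g_t\rangle$. Bounding it term by term brings back the extra $\sqrt S$.

We split $g_t$ into a trend $m_t$ and an oscillating remainder. The remainder nearly cancels in the sum, because the model error changes very slowly. We then charge $m_t$ as a second toll, which costs the learner an amount quadratic in $m_t$. Completing the square leaves only the squared error $\chi_t$, whose sum is polylogarithmic in $T$.

## 5 Main algorithm

A *base learner* chooses a Markov policy $\pi_t$, and then observes the visited states and an entire table $c_t\in[0,1]^{\mathcal S\times\mathcal A}$. We say that it *has regret $R$* if, for every sequence of $\mathcal F_t$-measurable tables, with probability at least $1-\delta$,
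$$\sum_t\langle q_t-q,c_t\rangle\le R\quad\text{for all occupancy measures } q .$$
For a learner that is deterministic given its observations, this is the usual guarantee against an adaptive adversary.

### 5.1 Algorithm design

Set $J=\lceil\log_2T\rceil$, $C=12J+84$ and
$$\eta=\min\Big\{\frac\alpha2,\ \sqrt{\frac{HL}{NT+HD}}\Big\}.$$

The algorithm *accepts* some of its visits, and $I_t(e)$ indicates an accepted visit to $e$ in episode $t$. The *held loss* is the loss at the latest accepted visit:
$$\tilde\ell_1=0,\qquad \tilde\ell_{t+1}=\tilde\ell_t+I_t(\ell_t-\tilde\ell_t). \tag{3}$$
If $\tau<t$ is the episode of that visit, let $k_t(e)$ be the smallest power of two that is at least $\max\{1,d_\tau\}$. If there is no such visit, let $k_t(e)=0$. The held loss is passed on $k_t(e)$ episodes late, through
$$f_t(e)=\sum_{t'<t}\tilde\ell_{t'}(e)\,\mathbf 1\{t'+k_{t'}(e)=t\}. \tag{4}$$

The learner can compute $f_t$ before episode $t$. Indeed, a term contributes only if $\tau+d_\tau\le t'-1+k_{t'}(e)=t-1$, in which case both the loss and its delay are known. Since $t-t'$ must be a power of two, $0\le f_t\le J$. Also, $\sum_tf_t\le\sum_t\tilde\ell_t$.

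**Algorithm 1 (reduction to undelayed full information).** Set $x_1=\tilde x_1=\eta$ at every pair. For $t=1,\dots,T$:

1. Obtain $\pi_t$ from the base learner. Compute $\underline q_t$ and $\Delta_t=\|\underline q_t-x_t\|_1$.
2. Set $g_t(e)=1$ if $x_t(e)\le\underline q_t(e)+\eta$, and $g_t(e)=-1$ otherwise. Compute
$$m_t=\frac\alpha\eta\Big(\frac{x_t}{\tilde x_t}-1\Big),\qquad u_t=g_t+\frac{m_t}2,\qquad b_t=\min\Big\{1,\frac{(x_t-\underline q_t)_++\kappa\Delta_t}{x_t}\Big\}+\frac{3\eta}{x_t}.$$
3. Execute $\pi_t$. Accept each clean visit to a pair $e$ independently with probability $\min\{1,x_t(e)/\underline q_t(e)\}$.
4. Give the base learner the visited states and the table $c_t=\frac12+\frac{f_t-b_t+Cu_t}{4C}$.
5. Update $x_{t+1}=x_t(1+\eta g_t)$ and $\tilde x_{t+1}=(1-\alpha)\tilde x_t+\alpha x_t$.

We record the ranges of these quantities. A coordinate of $x_t$ decreases only when it exceeds $\eta$, and increases only when it is at most $1+\eta$. Hence $x_t,\tilde x_t\in[\eta/2,2]$ and $0\le b_t\le7$. The updates also give
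$$\tilde x_{t+1}=\tilde x_t(1+\eta m_t),\qquad m_{t+1}=m_t+\frac{\alpha+\eta m_t}{1+\eta m_t}(g_t-m_t). \tag{5}$$
The fraction lies in $[0,1]$ whenever $|m_t|\le1$. Since $m_1=0$, induction gives $|m_t|\le1$, and so $x_t/\tilde x_t\in[1/2,3/2]$. It follows that $|f_t-b_t+Cu_t|\le2C$. Thus $c_t$ takes values in $[0,1]$, and it is $\mathcal F_t$-measurable.

### 5.2 Regret upper bounds

**Theorem 5.1 (Reduction).** *If the base learner has regret $R$, then with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\operatorname{Reg}_T\lesssim LR+L^{3/2}\big(\sqrt{HSAT}+H\sqrt D\big)+H^7S^6A^3L^4 .$$
*The last term is absent when the transitions are known.*

Section 6 constructs policy optimization base learners, which give the next two theorems.

**Theorem 5.2 (Known transitions).** *Use the base learner of Section 6.1 with $K$ updates per episode. With probability at least $1-2\delta$,*
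$$\operatorname{Reg}_T\lesssim L^{3/2}\Big(\sqrt{HSAT}+H\sqrt D+\sqrt{H^3T/K}\Big).$$
*For $K=\lceil H^2/(SA)\rceil$, this is $\widetilde O(\sqrt{HSAT}+H\sqrt D)$.*

**Theorem 5.3 (Unknown transitions).** *Use the base learner of Section 6.2. With probability at least $1-2\delta$,*
$$\operatorname{Reg}_T\lesssim L^2H\sqrt{SAT}+L^{3/2}H\sqrt D+H^8S^6A^3L^4 .$$

The first terms match the undelayed lower bounds cited in Section 2. The delay term matches the blocking argument of Weinberger and Ordentlich (2002), which we recall. Take one state per layer, two actions and a constant delay $d<T$. In each block of $d+1$ episodes, a fair coin decides which action has loss one in every layer, and the other has loss zero. No feedback from a block arrives before it ends. The expected regret is therefore of order $H(d+1)\sqrt{T/(d+1)}\ge H\sqrt D$.

### 5.3 Regret analysis

Since occupancy measures have total mass $H$,
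$$\operatorname{Reg}_T=4C\sum_t\langle q_t-q^\star,c_t\rangle+\underbrace{\sum_t\langle q_t,\ell_t-f_t+b_t\rangle}_{\text{Bias}_1}+\underbrace{\sum_t\langle q^\star,f_t-b_t-\ell_t\rangle}_{\text{Bias}_2}-C\underbrace{\sum_t\langle q_t-q^\star,u_t\rangle}_{\text{Toll}}. \tag{6}$$
We will show that $\text{Bias}_1$ contains the term $\frac C4\sum_t\Delta_t$ and that the toll cancels it.

The reference $x_t$ follows the estimated occupancy. We first convert it into a reference for the true occupancy, which is used only in the analysis. Let $r_t(s_0)=1$, let $r_t(s,a)=r_t(s)$, and define layer by layer
$$r_t(s')=\frac{\sum_ex_t(e)r_t(e)P_t^\circ(s'\mid e)}{\sum_ex_t(e)\underline P_t(s'\mid e)},$$
with $r_t(s')=1$ if the denominator vanishes. Put
$$y_t=r_tx_t,\qquad \phi_t=q_t^\circ-r_t\underline q_t .$$

**Lemma 5.4 (Slow reference).** *For all $t$ and $e$:*

*(a) $1\le r_t(e)\le1+\kappa$.*

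*(b) $|r_{t+1}(e)-r_t(e)|\le\alpha\eta+\kappa\,\mathbf 1\{\text{the kernels change after episode }t\}$.*

*(c) $|\phi_t(e)|\le\kappa\Delta_t$ and $\|\phi_t\|_1\le\Delta_t/30$. In particular, $\|q_t^\circ-y_t\|_1\le3\Delta_t$.*

*Proof.* The number $r_t(s')$ is an average of the values $r_t(e)P_t^\circ(s'\mid e)/\underline P_t(s'\mid e)$, with weights proportional to $x_t(e)\underline P_t(s'\mid e)$. By induction, for $s'\in\mathcal S_h$ these values lie in $[1,(1+\varepsilon)^h]\subseteq[1,1+\kappa]$. This proves (a), and it proves (b) when the kernels change.

If the kernels do not change, each normalized weight is multiplied by at least $(1-\eta)/(1+\eta)$. The weights therefore move by at most $2\eta$ in total variation, so
$$|r_{t+1}(s')-r_t(s')|\le2\eta\kappa+(1+\varepsilon)\max_e|r_{t+1}(e)-r_t(e)|,$$
where the maximum is over the preceding layer. Iterating gives the bound $4H\kappa\eta\le\alpha\eta$.

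For (c), the forward recursions give
$$\sum_a\phi_t(s',a)=\sum_e\phi_t(e)P_t^\circ(s'\mid e)+\sum_e\underline q_t(e)\big[r_t(e)P_t^\circ(s'\mid e)-r_t(s')\underline P_t(s'\mid e)\big].$$
By the definition of $r_t$, the last sum vanishes if $\underline q_t$ is replaced by $x_t$. The bracket has absolute value at most $\kappa\underline P_t(s'\mid e)$, and $\phi_t(s',\cdot)$ is proportional to $\pi_t(\cdot\mid s')$. Hence the $\ell_1$ norm of $\phi_t$ on layer $h+1$ exceeds that on layer $h$ by at most $\kappa$ times the norm of $\underline q_t-x_t$ on layer $h$.

The norm is zero on layer $0$, so it is at most $\kappa\Delta_t$ on every layer. The remaining claims follow from (1) and from $q_t^\circ-y_t=r_t(\underline q_t-x_t)+\phi_t$. ∎

**Lemma 5.5 (Bound on Toll).** *Every pair satisfies $\sum_tu_t(e)\lesssim L/\eta+\eta T$. Moreover,*
$$\sum_t\langle q_t^\circ,u_t\rangle\ge\frac14\sum_t\Delta_t-O\Big(\frac{HL}\eta+\eta NT+\frac N\alpha\Big).$$

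*Proof.* For $|w|\le1/2$ we have $w\le\log(1+w)+w^2$. Applying this to the multiplicative updates of $x_t$ and $\tilde x_t$ bounds both $\sum_tg_t$ and $\sum_tm_t$ by $\eta^{-1}\log(2/\eta)+\eta T$. Since $\log(2/\eta)\lesssim L$, the first claim follows.

The definition of $g_t$ gives $(\underline q_t-x_t)g_t\ge|\underline q_t-x_t|-2\eta$. Together with $|m_t|\le1$ and Lemma 5.4, this yields
$$\langle q_t^\circ-y_t,u_t\rangle\ge\frac{\Delta_t}2-4\eta N-\frac{\Delta_t}{20}. \tag{7}$$

It remains to bound $\sum_t\langle y_t,u_t\rangle$. Fix a pair, and put $\theta=\eta/\alpha$ and $\sigma_t=(x_t-\tilde x_t)/\eta=\tilde x_tm_t/\alpha$. The updates give
$$x_tg_t=\tilde x_tm_t+\sigma_{t+1}-\sigma_t,\qquad x_tm_t=\tilde x_tm_t+\theta\tilde x_tm_t^2 .$$
Since $r_t\ge1$,
$$y_tu_t\ge\frac32\tilde x_tm_t+r_t(\sigma_{t+1}-\sigma_t)+\Big[\frac\theta2\tilde x_tm_t^2-\frac32(r_t-1)\tilde x_t|m_t|\Big]. \tag{8}$$

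By (5), the first term sums to $\frac3{2\eta}(\tilde x_{T+1}-\tilde x_1)\ge-3/2$.

For the second term, $\sigma_1=0$ and $|\sigma_t|\le2/\alpha$. Lemma 5.4(b) and (1) bound the total variation of $r_t$ by $\alpha\eta T+1$. Summation by parts gives
$$\sum_tr_t(\sigma_{t+1}-\sigma_t)\ge-\frac2\alpha(2+\alpha\eta T+1)=-\frac6\alpha-2\eta T .$$

For the bracket, let $\beta_t=\min\{x_t,\underline q_t\}$ and $\zeta_t=(\overline q_t-\underline q_t)/\underline q_t$. We have $(r_t-1)\underline q_t\le\overline q_t-\underline q_t+|\phi_t|$, and therefore
$$(r_t-1)x_t\le\beta_t\zeta_t+|\phi_t|+\kappa|x_t-\underline q_t| .$$
Using $\frac23x_t\le\tilde x_t\le2x_t$ and completing the square, the bracket is at least
$$\beta_t\Big(\frac\theta3m_t^2-3\zeta_t|m_t|\Big)-3|\phi_t|-3\kappa|x_t-\underline q_t|\ \ge\ -\frac7\theta\underline q_t\zeta_t^2-3|\phi_t|-3\kappa|x_t-\underline q_t| .$$
Its sum over pairs is thus at least $-7\chi_t/\theta-\Delta_t/5$. Lemma 3.1(c) and the choice of $\alpha$ give $\sum_t\chi_t/\theta\lesssim HL/\eta$. Adding (7) completes the proof, since $\frac12-\frac1{20}-\frac15=\frac14$. ∎

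We next bound the two bias terms. Let $p_t=\mathbb E_tI_t=q_t^\circ\min\{1,x_t/\underline q_t\}$. Lemma 3.1(a) and the definition of $\phi_t$ give
$$p_t\le\min\{q_t^\circ,2x_t\},\qquad \|q_t^\circ-p_t\|_1\le2\Delta_t,\qquad p_t-y_t=-r_t(x_t-\underline q_t)_++\phi_t\min\{1,x_t/\underline q_t\}. \tag{9}$$

**Lemma 5.6 (Bound on Bias$_1$).** *With probability at least $1-2e^{-L}$,*
$$\sum_t\langle q_t^\circ,\ell_t-f_t+b_t\rangle\le\frac C4\sum_t\Delta_t+O\Big(\frac{HL}\eta+\eta NT+\eta HD+N\Big).$$

*Proof.* By (9), (1) and $b_t\le7$,
$$\langle q_t^\circ,b_t\rangle\le2\langle x_t,b_t\rangle+14\Delta_t\le18\Delta_t+6\eta N .$$
We also have $\langle q_t^\circ,\ell_t\rangle\le\langle p_t,\ell_t\rangle+2\Delta_t$ and $\langle q_t^\circ,f_t\rangle\ge\langle y_t,f_t\rangle-3J\Delta_t$.

By (3), $\sum_t\langle I_t,\ell_t-\tilde\ell_t\rangle\le N$. Each summand has absolute value at most $H$, so Lemma B.1 with parameter $\eta/H$ gives
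$$\sum_t\langle p_t,\ell_t-\tilde\ell_t\rangle\le N+\eta HT+HL/\eta .$$

What remains is the cost of passing the held losses on late:
$$\sum_t\langle p_t,\tilde\ell_t\rangle-\sum_t\langle y_t,f_t\rangle=\sum_{t,e}\tilde\ell_t(e)\Big(p_t(e)-y_{t+k_t(e)}(e)\,\mathbf 1\{t+k_t(e)\le T\}\Big). \tag{10}$$
Let $j_t$ count the kernel changes in the $\lfloor1/\eta\rfloor$ steps following time $t$, and let $\omega_t(e)=\min\{1,2\eta k_t(e)\}$. We claim that each summand of (10) is at most
$$(p_t-y_t)_++p_t\big(\omega_t+\kappa j_t+\mathbf 1\{t>T-1/\eta\}\big). \tag{11}$$

This is immediate if $\omega_t=1$ or $t>T-1/\eta$. Otherwise $k=k_t(e)<1/(2\eta)$ and $t+k\le T$. In that case $x_{t+k}\ge(1-\eta k)x_t$, and Lemma 5.4 gives $r_{t+k}\ge(1-\eta k-\kappa j_t)r_t$. Hence $y_{t+k}\ge(1-\omega_t-\kappa j_t)_+\,y_t$, which implies (11).

We now sum (11). By (9), $\sum_e(p_t-y_t)_+\le\|\phi_t\|_1\le\Delta_t$. Since $\|p_t\|_1\le H$ and $\sum_t\kappa j_t\le1/\eta$, the last two terms contribute $O(H/\eta)$. Finally, Lemma B.1 gives
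$$\sum_t\langle p_t,\omega_t\rangle\le2\sum_t\langle I_t,\omega_t\rangle+4HL .$$
In the sum on the right, the delay of an accepted visit is counted at most once, namely at the next accepted visit to the same pair. That sum is therefore at most $2\eta H\sum_\tau(2d_\tau+1)\le2\eta H(2D+T)$.

The coefficients of $\Delta_t$ add up to $18+2+3J+1=C/4$. ∎

**Lemma 5.7 (Bound on Bias$_2$).** *With probability at least $1-Ne^{-L}$, every pair satisfies $\sum_t(f_t-b_t-\ell_t)\lesssim L/\eta$.*

*Proof.* Fix a pair. Since $\sum_tf_t\le\sum_t\tilde\ell_t$, it suffices to bound $\sum_t(\tilde\ell_t-\ell_t)$. By (3),
$$\tilde\ell_t-\ell_t=\Big(1-\frac{p_t}{y_t}\Big)(\tilde\ell_t-\ell_t)+\frac{p_t-I_t}{y_t}(\tilde\ell_t-\ell_t)+\frac{\tilde\ell_t-\tilde\ell_{t+1}}{y_t}.$$

By (9) and Lemma 5.4(c), $p_t/y_t\in[0,2]$ and $|1-p_t/y_t|\le((x_t-\underline q_t)_++\kappa\Delta_t)/x_t$. The first term is thus at most $b_t-3\eta/x_t$.

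The second term is a martingale difference, bounded by $2/\eta$, with conditional variance at most $2/x_t$. Lemma B.1 with parameter $\eta/2$ bounds its sum by $\sum_t\eta/x_t+2L/\eta$.

For the third term, summation by parts, Lemma 5.4(b) and (1) give
$$\sum_t\frac{\tilde\ell_t-\tilde\ell_{t+1}}{y_t}\le\sum_{t\ge2}\Big|\frac1{y_t}-\frac1{y_{t-1}}\Big|\le\sum_{t\ge2}\frac{\eta+|r_t-r_{t-1}|}{x_t}\le\sum_t\frac{2\eta}{x_t}+\frac2\eta .$$
Adding the three bounds proves the claim. ∎

*Proof of Theorem 5.1.* The first term of (6) is at most $4CR$. In the remaining terms, replacing $q_t$ by $q_t^\circ$ costs at most $(2C+1)H\sum_tU_t$. Insert Lemmas 5.5–5.7. The multiples of $\sum_t\Delta_t$ cancel, and $C\lesssim L$, so
$$\operatorname{Reg}_T\lesssim L\Big(R+\frac{HL}\eta+\eta NT+\frac N\alpha+H\sum_tU_t\Big)+\eta HD .$$
The choice of $\eta$ and Lemma 3.1(b) give the stated bound.

Under known transitions, $U_t=0$ and $\alpha=1/2$. If $N>HT$ or $\eta=1/4$, the claim follows from $\operatorname{Reg}_T\le HT$. Otherwise $N\le\sqrt{HNT}$, and no additive term remains. ∎

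## 6 Policy optimization with full information

We now construct the base learners. Combining Theorem 5.1 with Lemmas 6.1 and 6.2 proves Theorems 5.2 and 5.3, respectively.

### 6.1 Known transitions

The base learner keeps an inner policy, initially uniform, and a positive table $W_t$ with $W_1=1/N$. Set $\xi=\sqrt{\log A/(HKT)}$ and $\gamma=\min\{1/2,\sqrt{\log N/T}\}$.

Before episode $t$, it repeats the following step for $i=1,\dots,K$. It computes the occupancy $q_{t,i}$ of the inner policy, sets $G_{t,i}=\mathbf 1\{q_{t,i}>W_t\}$, and updates the inner policy by (2) with $Q=G_{t,i}+PV$.

It then plays $\pi_t(a\mid s)\propto\sum_iq_{t,i}(s,a)$, whose occupancy is $q_t=\frac1K\sum_iq_{t,i}$. After receiving $c_t$, it sets
$$W_{t+1}=W_t\big(1+\gamma(G_t-c_t)\big),\qquad G_t=\frac1K\sum_iG_{t,i}.$$

**Lemma 6.1.** *This learner has regret $R\lesssim H\sqrt{TL}+\sqrt{H^3TL/K}$.*

*Proof.* The definition of $G_{t,i}$ gives $(q_{t,i}-W_t)(c_t-G_{t,i})\le0$ at every pair. For any occupancy measure $q$, it follows that
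$$\langle q_t-q,c_t\rangle\le\frac1K\sum_i\langle q_{t,i}-q,G_{t,i}\rangle+\langle q-W_t,G_t-c_t\rangle .$$

In each inner step, $\langle q_{t,i}-q,G_{t,i}\rangle=\langle q_{t,i}-q,Q-V\rangle$. By Lemma 3.2, the first term sums over $t$ to at most $H\log A/(\xi K)+\xi H^2T/2$.

For the second term, fix a pair. Using $w\le\log(1+w)+w^2$ and $q\log W\le W$,
$$\sum_t(q-W_t)(G_t-c_t)\le\frac{q\log(NW_{T+1})-W_{T+1}+1/N}\gamma+q\gamma T\le\frac{q\log N+1/N}\gamma+q\gamma T .$$
Sum over pairs and substitute the parameters. If $\gamma=1/2$, the trivial bound $HT$ suffices. ∎

### 6.2 Unknown transitions

This base learner keeps a number $\rho_t(e)>0$ at every pair. It is pessimistic about the transition at $e$ when its occupancy exceeds $1/\rho_t(e)$, and optimistic otherwise. Temporal-difference errors adjust this threshold. Set
$$\xi=\sqrt{\frac{\log A}{HT}},\qquad \lambda=\min\Big\{\frac1{9H^2},\ \frac LH\sqrt{\frac NT}\Big\},\qquad B=16L+1 .$$

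**Algorithm 2 (base learner).** Start with the uniform policy and $\rho_1=1$. In episode $t$:

1. Compute $\underline q_t$ and $\overline q_t$. Call $e$ *heavy* if $\rho_t(e)\underline q_t(e)>1$. Set $\iota_t=1/\underline q_t$ on heavy pairs, and $\iota_t=\min\{\rho_t,1/\overline q_t\}$ on the others.
2. Going backward through the layers, compute
$$w_t=(\overline P_t-\underline P_t)V_t,\qquad v_t=\underline P_t(V_t^2)-(\underline P_tV_t)^2,\qquad o_t=w_t\mathbf 1\{\text{heavy}\},$$
$$Q_t=1+c_t+o_t-\lambda v_t+\underline P_tV_t .$$
Obtain $V_t$ and $\pi_{t+1}$ from (2).
3. If $e$ has a clean visit with next state $s'$, set
$$X_t(e)=\iota_t(e)\big(V_t(s')\mathbf 1\{(e,s')\text{ is known}\}-\underline P_tV_t(e)-o_t(e)\big).$$
Otherwise set $X_t(e)=0$.
4. Let $\rho'=\rho_t+\lambda X_t$ and $\rho_t^*=\max_{\tau\le t}\rho_\tau$. Set $\rho_{t+1}=\rho'$ if $\rho'\le\rho_t^*$, and $\rho_{t+1}=\rho_t^*+(\rho'-\rho_t^*)/B$ otherwise.

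**Lemma 6.2.** *Algorithm 2 has regret $R\lesssim LH\sqrt{SAT}+H^8M^3L^3$.*

*Proof.* **Ranges and variances.** If $0\le V_t\le3H$ on the next layer, then $w_t\in[0,1]$ and $\lambda v_t\in[0,1]$. Hence $Q_t-\underline P_tV_t\in[0,3]$, and backward induction gives $0\le V_t,Q_t\le3H$.

We have $\iota_t\le\rho_t$ and $q_t^\circ\iota_t\le2$. In particular $|X_t|\le4H\rho_t$ and $|\lambda X_t|\le\rho_t/2$, so $\rho_t$ stays positive.

Complete $\underline P_t$ with an absorbing state of value zero, so that $v_t$ is the variance of the next value. If unknown triples are sent to this state, the true next-state law is at most twice the completed law. Therefore
$$\mathbb E_tX_t^2\le q_t^\circ\iota_t^2(4v_t+2). \tag{12}$$
The forward recursion and the inequality $V_t(s)^2\le\sum_a\pi_t(a\mid s)Q_t(s,a)^2$ also give
$$\langle\underline q_t,v_t\rangle\le\langle\underline q_t,Q_t^2-(\underline P_tV_t)^2\rangle\le18H^2. \tag{13}$$

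**Decomposition.** Let $\mu_t=(P_t^\circ-\underline P_t)V_t-o_t$, so that $\mathbb E_tX_t=q_t^\circ\iota_t\mu_t$. Every occupancy measure $q$ satisfies $\langle q,PV_t-V_t\rangle=-V_t(s_0)$. Hence
$$\langle q_t-q,c_t\rangle=\langle q_t-q,Q_t-V_t\rangle+\big\langle q_t-q,\ \mu_t+\lambda v_t+(P-P_t^\circ)V_t\big\rangle. \tag{14}$$

By Lemma 3.2 with $P'=\underline P_t$, and since $q_t^\circ\le2\underline q_t$, the first term sums to at most
$$\frac{H\log A}\xi+9\xi H^2T+3H^2\sum_tU_t .$$
The table $(P-P_t^\circ)V_t$ is nonnegative, and its inner product with $q_t$ is at most $3HU_t$. Replacing $q_t$ by $q_t^\circ$ in $\langle q_t,\mu_t+\lambda v_t\rangle$ costs at most $2HU_t$. It remains to bound $\sum_t\langle q_t^\circ-q,\mu_t+\lambda v_t\rangle$.

On a heavy pair, $\mu_t\le0$, $q_t^\circ\iota_t\ge1$ and $\iota_t\le\rho_t$. On any other pair, $0\le\mu_t\le w_t$, $q_t^\circ\iota_t\le1$ and $\iota_t/\rho_t\ge\underline q_t/\overline q_t$. In both cases,
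$$\mu_t\ge\mathbb E_tX_t,\qquad q_t^\circ\mu_t\le\frac{\mathbb E_tX_t}{\rho_t}+(\overline q_t-\underline q_t)w_t. \tag{15}$$

**The comparator.** Fix a pair and write $\rho^*=\rho_{T+1}^*$. Step 4 gives
$$\lambda\sum_tX_t=\rho_{T+1}-1+(B-1)(\rho^*-1)\ge16L\rho^*-B .$$
For each $j=0,\dots,T$, apply Lemma B.1 with parameter $\lambda2^{-j}/8$ to $(X_t-\mathbb E_tX_t)\mathbf 1\{\rho_t\le2^j\}$. By (12), $\mathbb E_tX_t^2\le8\rho_t(v_t+1/2)$. Taking $j=\lceil\log_2\rho^*\rceil$ yields
$$\sum_t(X_t-\mathbb E_tX_t)\le\lambda\sum_tv_t+\lambda T+\frac{16L\rho^*}\lambda .$$
Combining the last two displays with (15), we obtain
$$\sum_t(\mu_t+\lambda v_t)\ge-\frac B\lambda-\lambda T. \tag{16}$$

**The learner.** Fix a pair and put $Y_t=X_t/\rho_t$, so that $1+\lambda Y_t=\rho'/\rho_t$. If $\rho'>\rho_t^*$, Bernoulli's inequality gives $\rho'\le\rho_t^*(\rho_{t+1}^*/\rho_t^*)^B$. In all cases, therefore,
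$$\log(\rho'/\rho_{t+1})\le(B-1)\log(\rho_{t+1}^*/\rho_t^*).$$
Using $w\le\log(1+w)+w^2$ and telescoping,
$$\sum_tY_t\le\frac{B\log\rho^*}\lambda+\lambda\sum_tY_t^2 .$$

We have $\rho^*\le1+\lambda\sum_t|X_t|$ and $\mathbb E_t|X_t|\le8H$. Markov's inequality, applied to the sum over all episodes and pairs, gives $\log\rho^*\lesssim L$ at every pair. Since $|Y_t|\le4H$, two applications of Lemma B.1 together with (12) give
$$\sum_t\mathbb E_tY_t\lesssim\frac{L^2}\lambda+\lambda\sum_tq_t^\circ(v_t+1).$$

Next, $\langle\underline q_t,w_t^2\rangle\le9H^2\Gamma_t$. Cauchy–Schwarz and Lemma 3.1(c) then give $\langle\overline q_t-\underline q_t,w_t\rangle\le6H^2\Gamma_t$. Summing (15) over episodes and pairs and using (13),
$$\sum_t\langle q_t^\circ,\mu_t+\lambda v_t\rangle\lesssim\frac{NL^2}\lambda+\lambda H^2T+H^2ML^2. \tag{17}$$

Substituting (16) and (17) into (14) shows that
$$R\lesssim\sqrt{H^3T\log A}+\frac{NL^2}\lambda+\lambda H^2T+H^2ML^2+H^2\sum_tU_t .$$
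The claim follows from $H\le S$, the choice of $\lambda$, and Lemma 3.1(b). ∎

## 7 Conclusion

We determined the leading terms of the minimax regret of adversarial MDPs with delayed bandit feedback, up to logarithmic factors, and attained them with local policy updates. The reduction applies to any base learner. Improved full-information bounds for structured transitions therefore carry over to delayed bandit feedback as well.

The results have three limitations. The additive term in Theorem 5.3 is a large polynomial, so optimality under unknown transitions is established only once $T$ exceeds a polynomial in $H$, $S$ and $A$. The tuning uses a bound on $D$. The visited states are assumed to be observed without delay.

## AI use statement

This paper, including its proofs, was written by an AI system. It has not been independently reviewed.

## Appendix A: Proofs deferred from Section 3

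*Proof of Lemma 3.1.* Each of at most $M$ triples is re-estimated at most $1+\log_2T\le2L$ times. This proves the first claim.

(a) Generate the successive next states at each pair from an i.i.d. sequence. Fix a triple with probability $p>0$ and a value $\nu=2^jn_0\le T$. Put $\beta=2\sqrt{L/\nu}\le1/3$.

If $K_\nu>(1+\beta)\nu/p$, then a binomial variable with mean in $[(1+\beta)\nu-1,\,2\nu]$ is at most $\nu-1$. If $K_\nu<(1-\beta)\nu/p$, then a binomial variable with mean at most $(1-\beta)\nu$ is at least $\nu$. By Chernoff's bounds, each event has probability at most $e^{-\beta^2\nu/4}=e^{-L}$.

Outside these events,
$$\underline P_t(z)\le p\le\frac{1+\beta}{1-\beta}\underline P_t(z)\le(1+3\beta)\underline P_t(z)=\overline P_t(z).$$
A union bound covers all triples and all $\nu$. The occupancy bounds follow by multiplying along paths, since $(1+\varepsilon)^H\le2$.

(b) The expected number of unknown triples traversed in episode $t$ is $U_t$. A visit that is not clean requires such a traversal, so $\|q_t-q_t^\circ\|_1\le HU_t$. There are at most $Mn_0$ such traversals in total, and at most $H$ per episode. Lemma B.1 gives
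$$\sum_tU_t\le2Mn_0+4HL\lesssim H^6M^3L^3 .$$

(c) Draw a trajectory from $\pi_t$ and $\underline P_t$, stopping it with the missing probability mass. Let $Y\le H\varepsilon\le1$ be the sum of $\varepsilon_t(z)$ along it. Then
$$\overline q_t(e)-\underline q_t(e)\le\mathbb E\big[\mathbf 1\{e\text{ is visited}\}(\exp(Y)-1)\big]\le2\,\mathbb E\big[\mathbf 1\{e\text{ is visited}\}\,Y\big].$$
Two applications of Cauchy–Schwarz give $\chi_t\le4H\,\mathbb EY^2\le4H^2\Gamma_t$.

By (a), $\Gamma_t$ is at most the conditional expectation of the sum of $\varepsilon_t(z)^2$ along the actual trajectory. That sum is at most one in each episode. On known triples $\varepsilon_t(z)^2\le72L/n_t(z)$, so its total over all episodes is at most $72ML(1+\log T)$. Lemma B.1 completes the proof. ∎

*Proof of Lemma 3.2.* In (a), the sum telescopes to $\xi^{-1}\log(\pi_{T+1}(a\mid s)/\pi_1(a\mid s))\le(\log A)/\xi$.

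In (b), the range bounds follow from Jensen's inequality and backward induction. Let $Z\in[0,BH]$ be the sum of $c$ along a trajectory of $(\pi,P')$, stopped with the missing probability mass. Applying Jensen's inequality at each transition gives $e^{-\xi V(s_0)}\le\mathbb Ee^{-\xi Z}$. Hence
$$\langle q',Q-V\rangle=\mathbb EZ-V(s_0)\le\frac1\xi\,\mathbb E\big[\xi Z+e^{-\xi Z}-1\big]\le\frac{\xi B^2H^2}2 .\qquad∎$$

## Appendix B: Concentration inequalities

**Lemma B.1** (Freedman's inequality; see Beygelzimer et al., 2011). *Fix $\lambda>0$. Let $Z_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E_tZ_t=0$ and $Z_t\le1/\lambda$. With probability at least $1-e^{-L}$,*
$$\sum_{t=1}^TZ_t\le\lambda\sum_{t=1}^T\mathbb E_tZ_t^2+\frac L\lambda .$$
*Consequently, if $Y_t$ is $\mathcal F_{t+1}$-measurable and $0\le Y_t\le B$, then each of the following holds with probability at least $1-e^{-L}$:*
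$$\sum_tY_t\le2\sum_t\mathbb E_tY_t+BL,\qquad \sum_t\mathbb E_tY_t\le2\sum_tY_t+4BL .$$

The two consequences follow by taking $\lambda=1/B$ and $\lambda=1/(2B)$, respectively.
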